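# OWNERSHIP, CORE DEFICIT AND THE DUALITY GAP IN PRODUCTION GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ players with transferable utility and separable costs pool commitments in $m$ commodities. The minimal core deficit is then at most the duality gap, meaning the excess of aggregate cost over its convex envelope. The gap depends only on the total commitment, whereas the deficit also depends on who holds it. We compare the gap with the largest deficit over all distributions of the total, allowing commitments of either sign.

With $n\ge3$ and finite continuous costs, the core is nonempty for all commitments iff aggregate cost is convex. If the gap is everywhere at most $\rho$, the largest deficit misses it by at most $\varepsilon(n,m)\rho$. The best constant $\varepsilon(n,m)$ equals $n^{-(1/2+o(1))n}$ when $m=o(n/\log n)$. It equals $\exp(-\Theta(\min\{n\log n,\,n^2/m\}))$ when $\limsup m/n<1$, and it stays away from zero when $\liminf m/n>1$. For integer data and fixed $m$, we find asymptotically how many players make the two quantities coincide.

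*Mathematics Subject Classification*: 91A12, 90C26, 05B20.

*Key words and phrases*: production games, core deficit, duality gap, endowments, balanced collections.

## 1. Introduction

Each member $i$ of a player set $I=\{1,\dots,n\}$ has a cost function $f_i:\mathbb E\to\mathbb R\cup\{+\infty\}$, finite somewhere on $\mathbb E=\mathbb R^m$, and is committed to deliver $e_i\in\mathbb E$. Negative coordinates are claims to receive. Given the *profile* $\mathbf e=(e_i)$, put $e_S:=\sum_{i\in S}e_i$. Coalition $S$ has cost

$$C_S:=\inf\Big\{\sum_{i\in S}f_i(x_i):\ \sum_{i\in S}x_i=e_S\Big\}.$$

In particular, $C_I=V(e_I)$, where $V$ is the infimal convolution of all the $f_i$. Throughout we assume dual feasibility: for some price $y$, every $f_i-\langle y,\cdot\rangle$ is bounded below.

When $C_I$ is finite, the *minimal core deficit* of Flåm [10] is

$$d(\mathbf e):=C_I-\min\Big\{\sum_S w_SC_S:\ w\ge0,\ \sum_{S\ni i}w_S=1\ \ \forall i\Big\},\tag{1}$$

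with $0\cdot\infty=0$. It is the least subsidy that permits a coalitionally stable sharing of cost, and it vanishes iff the core is nonempty.

Let $\check V$ be the largest convex function $\le V$, and call

$$\delta(e):=V(e)-\check V(e)$$

the *duality gap*. This is the usual Lagrangian gap if $e$ is relatively interior to $\operatorname{dom}\check V$, or if $\check V$ is polyhedral. In those cases $\delta(e)=0$ iff there is a *shadow price* $y\in\partial V(e)$.

It is shown in [10] that the gap majorizes the deficit. The two quantities, however, depend on different data.

**EXAMPLE 1.1.** As in [10], let three players have $f_i(x)=\lceil x\rceil$ on $[0,1]$, and let the total commitment be $3/2$. The gap is $1/2$, and so is the deficit of the profile $(\frac12,\frac12,\frac12)$. The profile $(1,\frac12,0)$ has the same total, but it generates an additive game, with no deficit. ■

This suggests a question. *Is the duality gap simply the core deficit under the least favorable ownership?* Define the *worst deficit*

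$$\bar d(e):=\sup\{d(\mathbf e):\ \mathbf e\in\mathbb E^I,\ e_I=e\}.$$

The answer has three parts.

First, for three players, $\bar d$ is exactly the failure of midpoint convexity in $V$. This yields a converse to the theorem that convex markets have nonempty cores, valid for $n\ge3$ and finite continuous costs (Theorem 2.1).

Second, $\bar d$ can fall short of $\delta$, but when players clearly outnumber commodities, only by a minute fraction of $\sup\delta$, assumed finite. For fixed $m$ the sharp fraction is $n^{-(1/2+o(1))n}$. No replication, similarity of players or smoothness is required. The approximation fails when commodities clearly outnumber players (Theorem 4.1).

Third, for fixed $m$ and integer data of size $R$, equality $\bar d=\delta$ is guaranteed from $(2+o(1))\,m\log R/\log\log R$ players on, and not earlier (Theorem 4.2).

Some freedom in choosing the profile is indispensable (Example 2.1). For $m=o(n/\log n)$, though, the volume that must be reassigned has a bound independent of $n$ (Theorem 4.3).

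The passage from prices to the core is treated in [9], [10], [14], [15], and estimates of the gap are found in [3], [5]. The converses known to us are of two kinds. One replicates the players [6], [14]. The other concerns games with fixed ownership, in which each player holds constraints of his own. There the core is nonempty iff a linear relaxation is tight; see [7], [11] and the recent nonlinear extension [8]. That emptiness of the core may hinge on the assignment of rights was observed in [1]. We know of no earlier comparison between the gap and the worst deficit.

The proofs use $0/1$ matrices at the scale of Hadamard's determinant bound. The Fourier method for reaching that scale comes from Håstad [13] and Alon and Vũ [2]. Han [12] prescribes trade lengths in simple games at the same scale, and reports results of Shitov and Prajapati that prescribe a determinant or a denominator. We need many prescribed weights at once, in a balanced and well-conditioned system, so we give a separate construction.

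Section 2 converts the choice of ownership into a choice of lotteries. Section 3 builds the required balanced collections. Section 4 contains the main results.

We write $[x]$ for the unit mass at $x$, and $v(B):=\sum_{j\in B}v_j$. For a function $\varphi$ put

$$\rho(\varphi):=\sup\{\varphi(x)-\check\varphi(x):\ \check\varphi(x)<+\infty\}.$$

This is the *vertical convexity deficit* of $\operatorname{epi}\varphi$ in the sense of [10].

## 2. Ownership and lotteries

A *plan* $\pi=(\pi_i)$ gives each player a finite lottery $\pi_i=\sum_{j=0}^{m_i}\theta_{ij}[x_{ij}]$ on $\operatorname{dom}f_i$. Its *mean* is $\sum_{i,j}\theta_{ij}x_{ij}$, and its *cost* is

$$F(\pi):=\sum_{i,j}\theta_{ij}f_i(x_{ij}).$$

The plan is *sparse* if all $\theta_{ij}>0$ and the vectors $x_{ij}-x_{i0}$, $i\in I$, $j\ge1$, are linearly independent. Then $\sum_i m_i\le m$. In a sparse plan we let $x_{i0}$ be a most probable atom, so that $\theta_{i0}\ge1/(m+1)$.

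**DEFINITION.** A *basis* of order $k$ is a nonsingular $k\times k$ matrix $A$ with entries $0,1$ whose *weights* $w:=A^{-1}\mathbf 1$ are nonnegative. When the rows are indexed by $I$, the columns are coalitions $S$. A plan is *implementable* if, for some such basis and some points $x_{iS}\in\operatorname{dom}f_i$,

$$\pi_i=\sum_{S\ni i}w_S[x_{iS}]\qquad\text{for all } i.$$

Any linearly independent balanced collection becomes a basis after adding singletons of weight zero.

**PROPOSITION 2.1** (Gap and worst deficit as lottery problems). *For every $e$,*

$$\check V(e)=\inf\{F(\pi):\ \pi\text{ has mean }e\},\tag{2}$$

*and sparse plans suffice here. For $e\in\operatorname{dom}V$,*

$$V(e)-\bar d(e)=\inf\{F(\pi):\ \pi\text{ is implementable and has mean }e\}.\tag{3}$$

*In particular, $0\le\bar d(e)\le\delta(e)$.*

*Proof.* The first part is standard; compare [3], [5]. The right side of (2) is convex in $e$ and $\le V$, hence $\le\check V$. Conversely, draw independent points from the lotteries $\pi_i$ and apply Jensen's inequality to $\check V$ at their sum. This gives $\check V(e)\le F(\pi)$.

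The plans with mean $e$ and atoms in prescribed finite sets form a polytope, on which $F$ is linear. Its extreme points are sparse, because a linear dependence among the $x_{ij}-x_{i0}$ would allow the probabilities to move in two opposite directions.

For (3), let $\pi$ be implementable with mean $e$. Since the basis is nonsingular, there is a profile solving

$$e_S=\sum_{i\in S}x_{iS}\qquad\text{for all columns }S.\tag{4}$$

By balancedness, $e_I=\sum_S w_Se_S=e$. By (1),

$$V(e)-d(\mathbf e)\le\sum_S w_SC_S\le F(\pi).\tag{5}$$

Conversely, take any profile with total $e$. Among the coalitions of finite cost, (1) has an optimal solution $w$ with linearly independent support. For each $S$ in that support choose nearly optimal $x_{iS}$ summing to $e_S$. The resulting plan is implementable and has mean $e$. Its cost is arbitrarily close to $V(e)-d(\mathbf e)$. ■

**THEOREM 2.1** (Nonempty cores force convexity). *Let $n\ge3$ and $e\in\operatorname{dom}V$. Then*

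$$\bar d(e)\ \ge\ \sup_{u\in\mathbb E}\Big\{V(e)-\tfrac12V(e+u)-\tfrac12V(e-u)\Big\},$$

*with equality when $n=3$. If all $f_i$ are finite and continuous, the following are equivalent:*

* *the core is nonempty for every profile in $\mathbb E^I$;*
* *$V$ is convex;*
* *every total commitment has a shadow price.*

*Proof.* Split $I$ into three nonempty groups. The three unions of two groups are linearly independent and balanced, with weights $1/2$. Hence every plan of the form $\pi_i=\frac12[x_i^+]+\frac12[x_i^-]$ is implementable. The infimal cost of such plans with mean $e$ is $\inf_u\frac12\{V(e+u)+V(e-u)\}$, so (3) gives the inequality.

A $3\times3$ matrix with entries $0,1$ has determinant at most $2$ in absolute value. Thus, for $n=3$, all weights are multiples of $1/2$, and no other plans are implementable.

Now let the $f_i$ be finite and continuous. Then $V$ is finite and locally bounded above. If all cores are nonempty, $V$ is midpoint convex, and a midpoint convex function that is locally bounded above is convex [4]. A finite convex function is everywhere subdifferentiable. Finally, a shadow price at $e$ gives $\delta(e)=0$, whence $\bar d(e)=0$. ■

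With two players the core is never empty. Two further limitations deserve mention.

**EXAMPLE 2.1** (Signs matter). Let $m=1$ and $f_i(x)=\min\{|x|,1\}$. Then $C_S=\min\{|e_S|,1\}$ and $\check V=0$. For every nonzero profile $\mathbf e\ge0$, the charges $c_i=e_iC_I/e_I$ belong to the core, although the gap is positive. The profile $(-2,2,2)$, by contrast, has deficit $1/2$. ■

**EXAMPLE 2.2** (A gap that no ownership reveals). Let $m=1$ and $f_i(x)=\operatorname{dist}(x,\mathbb Z)$. Then $V=f_i$ and $\check V=0$. Fix $0<e\le\frac12n^{-n/2}$.

In an implementable plan with mean $e$, round every atom to a nearest integer. The mean moves by at most $F(\pi)$, and it lands on a multiple of $1/|\det A|$. Hadamard's inequality gives $|\det A|\le n^{n/2}$, so $F(\pi)\ge e=V(e)$. Hence $\bar d(e)=0<\delta(e)$. Every distribution of $e$ has a nonempty core, yet no shadow price exists. ■

We shall see that Example 2.2 is essentially extremal.

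## 3. Bases with prescribed weights

Identify each row of a basis $A$ with the set of columns in which it has a one. A set $B$ of columns *displays* the number $w(B)$. Its *sensitivity* is

$$\sigma(B):=\|\mathbf 1_B^{T}A^{-1}\|_1=\max\{|v(B)|:\ \|Av\|_\infty\le1\}.$$

To *extend* a basis, add new columns that vanish in the old rows, together with equally many new rows, so that the new diagonal block is nonsingular and the new weights are nonnegative. Old weights and sensitivities are unaffected. Two extensions apply to any $B$ with $s:=w(B)\le1$.

**(C)** *Complementing.* Add a column $a$ and the row $B\cup\{a\}$. Then $w_a=1-s$ and $\sigma(a)\le\sigma(B)+1$.

**(H)** *Halving.* Add columns $a,a',a''$ and three rows, each consisting of $B$ and two of these columns. For any $v$, the number $v(B)+2v_a$ is the sum of two new row values minus the third. Hence $\{a\}$ displays $(1-s)/2$, and $B\cup\{a\}$ displays $(1+s)/2$. Both sets have sensitivity at most $(\sigma(B)+3)/2$.

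Start from the empty matrix and $B=\emptyset$. Apply (H) $p\ge1$ times, each time replacing $B$ by $B\cup\{a\}$. This yields columns of weights $2^{-1},\dots,2^{-p}$, each with sensitivity at most $3$. We call the result the *ruler of depth $p$*. It has order $3p$, and it displays every multiple of $2^{-p}$ in $[0,1]$ with sensitivity at most $3p$. (Any row displays $1$.)

The ruler gains one bit of precision per three rows. The next construction gains about $\frac12\log_2N$ bits per row.

**LEMMA 3.1** (A geometric ladder). *For large $r$ put $N=2^r$. There are an integer $\nu=(1-o(1))N$ and a power of two $b=N^{1/2-o(1)}$, both depending only on $r$, with the following property. For every $K\ge2$ there are a nonsingular $0/1$ matrix $M$ of order $KN$ and a vector $z$ such that:*

(a) *$Mz$ is a unit coordinate vector, $\|z\|_\infty\le1$, and $\|v\|_\infty\le24N\|Mv\|_\infty$ for all $v$;*

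(b) *each multiple of $b^{1-K\nu}$ in $[0,1)$ equals $\sum_x\gamma_xz_x$ for some integers $0\le\gamma_x\le N^2$.*

*Proof.* Let $G=\mathbb F_2^r$, with Hamming weight $|\cdot|$ and characters $\chi_\beta(x)=(-1)^{\beta\cdot x}$. Put

$$P:=\{\beta\in G:\ \big||\beta|-r/2\big|\le r^{2/3}\},\qquad \nu:=|P|.$$

By Chebyshev's inequality $\nu=(1-o(1))N$. Also, $0\notin P$ for large $r$.

For $\beta\in P$, consider the words supported in $\operatorname{supp}\beta$. Among them take a maximal subspace whose nonzero members have weight $>2r^{2/3}$. By maximality, the Hamming balls of radius $2r^{2/3}$ around its members cover all these words (the Gilbert–Varshamov argument). Its dimension is therefore at least

$$r/2-r^{2/3}-2r^{2/3}\log_2(r+1).$$

Pass to subspaces $W_\beta$ of a common cardinality $2b$, where $b=N^{1/2-o(1)}$ and $2\le b\le N$. For $0\ne\omega\in W_\beta$ we have $|\beta+\omega|=|\beta|-|\omega|$, so $\beta+\omega\notin P$.

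Let $H_\beta:=\{\chi_\beta=1\}$, so that $H_0=G$. For $v:G\to\mathbb R$,

$$\hat v(\beta):=\sum_x\chi_\beta(x)v_x=2v(H_\beta)-v(H_0).$$

By Fourier inversion, the map $v\mapsto(v(H_\beta))_\beta$ is bijective, and

$$\|v\|_\infty\le\frac1N\sum_\beta|2v(H_\beta)-v(H_0)|\le3\max_\beta|v(H_\beta)|.\tag{6}$$

Call $v$ *pure* if $v(H_\beta)=0$ for all $\beta\notin P$. Then $v(G)=0$, and $\hat v$ vanishes off $P$. For pure $v$, for $\beta\in P$, and for each of the $2b$ cosets $U=u+W_\beta^\perp$, it follows that

$$\sum_{x\in U}\chi_\beta(x)v_x=\frac1{2b}\sum_{\omega\in W_\beta}\chi_\omega(u)\,\hat v(\beta+\omega)=\frac{v(H_\beta)}b.$$

Let $\psi_\beta$ equal $\chi_\beta$ on $b+1$ of the cosets and $-\chi_\beta$ on the rest. Put $H'_\beta:=\{\psi_\beta=-1\}$. For pure $v$, the sum $\sum_x\psi_\beta(x)v_x$ equals both $2v(H_\beta)/b$ and $-2v(H'_\beta)$. Hence

$$v(H'_\beta)=-v(H_\beta)/b\qquad\text{for pure } v.\tag{7}$$

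Index the columns of $M$ by $K$ disjoint copies of $G$. List the $T=K\nu$ pairs (copy, $\beta\in P$) by cycling through the copies, so that consecutive pairs lie in different copies. Let $D_l,D'_l$ be the sets $H_\beta,H'_\beta$ of the $l$th pair. The $KN$ rows of $M$ are:

* the sets $H_\beta$, $\beta\notin P$, in every copy;
* the set $D_1$;
* the disjoint unions $D'_l\cup D_{l+1}$ for $1\le l<T$.

Suppose $\|Mv\|_\infty\le1$. In each copy write $v=v^0+v^1$, with $v^1$ pure and $v^0(H_\beta)=0$ for $\beta\in P$. By (6), $\|v^0\|_\infty\le3$. The numbers $t_l:=v(D_l)=v^1(D_l)$ satisfy $|t_1|\le1$ and, by (7),

$$|t_{l+1}|\le|t_l|/b+1+3N.$$

So all $|t_l|\le8N$, and (6) gives $\|v\|_\infty\le24N$. By homogeneity, $M$ is nonsingular and the last claim in (a) holds.

Let $Mz$ equal $1$ in row $D_1$ and $0$ elsewhere. Then $z$ is pure in every copy, and (7) gives $z(D_l)=b^{1-l}$. The first inequality in (6) yields $\|z\|_\infty\le4/N\le1$.

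Finally, a multiple of $b^{1-T}$ in $[0,1)$ has the form $\sum_{l=2}^T\kappa_l\,z(D_l)$ with digits $0\le\kappa_l<b$. Each column lies in at most $N$ of the sets $D_l$. This proves (b). ■

Call a positive integer $Q$ a *precision for $(k,\mu)$* if every list of at most $\mu$ multiples of $1/Q$ in $[0,1]$ is displayed within a single basis of order at most $k$.

**PROPOSITION 3.1** (Attainable precision). *Let $k\ge3$ and $\mu\ge1$.*

(i) *$2^{\lfloor k/3\rfloor}$ is a precision for $(k,\mu)$.*

(ii) *Some precision satisfies $\log Q\ge c\min\{k\log k,\ k^2/\mu\}$, where $c>0$ is an absolute constant.*

(iii) *If $k\to\infty$ and $\mu=o(k/\log k)$, there is a precision $Q=k^{(1/2-o(1))k}$ for which all displaying sets can be given sensitivity at most $4$.*

*Proof.* The ruler proves (i). For the rest, take $r,K,M,z$ as in Lemma 3.1 and put

$$Q:=b^{K\nu-1},\qquad p:=\lceil\log_2(4KN)\rceil,\qquad L:=2r+2.$$

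*Step 1: inserting the ladder.* Begin with the ruler of depth $p+L$. Add $KN$ *ladder columns* $x$, with intended weights

$$w_x:=2^{-p}(1+z_x)\ge0.$$

These total at most $1/2$. Since $Mz$ is integral, each row of $M$ has a weight that is a multiple of $2^{-p}$. Complete each such row to weight $1$ with ruler columns. This is an extension with diagonal block $M$, so the intended weights are the actual ones. By Lemma 3.1(a), every set of ladder columns has sensitivity at most

$$\Sigma:=24KN^2\big(1+3(p+L)\big).$$

*Step 2: displaying one number.* Let $s\in[\frac12,1]$ be a multiple of $1/Q$. By Lemma 3.1(b), there are integers $0\le\gamma_x\le N^2$ with

$$2^{p+L}s\equiv\sum_x\gamma_xz_x\pmod 1.$$

Since $N^2\le(2^L-1)/3$, each $\gamma_x$ has an expansion $\sum_{l=0}^{L-1}\gamma_{xl}(-2)^l$ with digits $0,1$. Let $E_l:=\{x:\gamma_{xl}=1\}$.

Apply (H) to $E_0$, obtaining a column $a_1$. For $l=1,\dots,L-1$, apply (H) to $E_l\cup\{a_l\}$, obtaining $a_{l+1}$. This is allowed because $w(E_l)\le\frac12$ and $w(a_l)\le\frac12$. With $w(a_0):=0$ we have

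$$-2w(a_{l+1})=w(a_l)+w(E_l)-1.$$

Multiply by $(-2)^l$ and sum over $l$. As $L$ is even, $2^Lw(a_L)$ differs from $\sum_x\gamma_xw_x$ by an integer. Consequently,

$$2^{p+L}w(a_L)\equiv\sum_x\gamma_xz_x\equiv2^{p+L}s\pmod 1.$$

Thus $s-w(a_L)$ is a multiple of $2^{-p-L}$ in $[0,1]$, and $a_L$ together with suitable ruler columns displays $s$. For $s<\frac12$, display $1-s$ and apply (C).

Doing this for $\mu$ numbers, with the same ruler and ladder, takes order at most

$$k_0:=KN+3(p+L)+\mu(3L+1).$$

By induction $\sigma(a_l)\le\Sigma+3$. So the displaying sets have sensitivity at most $\Sigma+4+3(p+L)\le25k_0^3$.

*Step 3: proof of* (ii). Take $r:=\lfloor\min\{\frac12\log_2k,\ k/(100\mu)\}\rfloor$. If $r$ lies below a large absolute constant, then $\min\{k\log k,k^2/\mu\}=O(k)$, and (i) suffices. Otherwise take $K:=\lfloor k/(2N)\rfloor$. Then

$$k_0\le k/2+O(\log k)+13\mu r\le k,$$

and $\log Q$ is at least a constant multiple of $kr$.

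*Step 4: proof of* (iii). Take $r:=\lfloor\log_2(k/\log k)\rfloor$ and $\ell:=\lceil\log_2(25k^3)\rceil$. Choose $K$ maximal subject to $k_0+3\ell\mu\le k$. Since $N=o(k)$ and $\mu\log k=o(k)$, we get $KN=(1-o(1))k$. Hence $Q=k^{(1/2-o(1))k}$.

It remains to reduce the sensitivities. The map $\tau(s):=|2s-1|$ sends multiples of $1/Q$ in $[0,1]$ to such multiples, and $s$ is one of the two numbers $(1\pm\tau(s))/2$. So first display $\tau^\ell(s)$, and then recover $s$ by $\ell$ applications of (H). This costs $3\ell$ rows per number, and it leaves sensitivity at most $3+2^{-\ell}\cdot25k^3\le4$. ■

Rounding probabilities will leave a small remainder. The next result gives that remainder the same probability for every player, so that it can be met by a joint production decision.

**PROPOSITION 3.2** (Implementing rounded plans). *Let $Q$ be a precision for $(n-m-3,\ m+1)$. Let $\pi'_i=\sum_{j=0}^{m_i}\theta'_{ij}[x_{ij}]$ define a plan with $\sum_im_i\le m$ and all $\theta'_{ij}\ge0$ multiples of $1/Q$. Let $h\in\{0,\dots,Q\}$, $\eta:=h/(Q+h)$ and $\tilde x_i\in\operatorname{dom}f_i$. Then the plan*

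$$\big((1-\eta)\pi'_i+\eta[\tilde x_i]\big)_{i\in I}\tag{8}$$

*is implementable.*

*If $Q$ comes from Proposition 3.1(iii), the coalitions of each player with $m_i\ge1$ fall into $m_i+2$ classes of sensitivity at most $17$, on which he uses $x_{i0},\dots,x_{im_i},\tilde x_i$ respectively.*

*Proof.* Take a basis of order at most $n-m-3$ with sets $B_{ij}$, $1\le j\le m_i$, and $B_*$ such that

$$w(B_{ij})=1-\sum_{l=1}^j\theta'_{il},\qquad w(B_*)=1-h/Q.$$

Add columns $a_{ij}$ and rows $B_{ij}\cup\{a_{i1},\dots,a_{ij}\}$. Then $a_{ij}$ has weight $\theta'_{ij}$. Apply (C) to $B_*$ to get a column $a_*$ of weight $h/Q$. The order is now at most $n-2$.

Apply (C) to $\emptyset$ until the order is $n-1$, and let $a_\circ$ be one of the resulting columns of weight $1$. Call this basis $A^0$, with weights $w^0$.

Now add a column $g$ having ones in all old rows, and add the row $\{a_*,a_\circ\}$. For a vector $(v,v_g)$ put $u:=v+v_gw^0$. The old rows evaluate to $A^0u$, and the new row to

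$$u(\{a_*,a_\circ\})-(1+h/Q)\,v_g.\tag{9}$$

Hence the enlarged matrix is nonsingular. Its weights are $\eta$ on $g$ and $(1-\eta)w^0$ elsewhere. In particular, $a_*$ has weight $\eta$ and $a_\circ$ has weight $1-\eta$.

Give each player with $m_i\ge1$ the row $B_{im_i}\cup\{a_{i1},\dots,a_{im_i},g\}$. He uses $x_{i0}$ on $B_{im_i}$, $x_{ij}$ on $a_{ij}$, and $\tilde x_i$ on $g$. Give the other players the remaining rows. Each of these rows contains a column of weight $\eta$, namely $g$ or $a_*$. The player uses $\tilde x_i$ on one such column and $x_{i0}$ elsewhere. This implements (8).

In the case of Proposition 3.1(iii), the sensitivities in $A^0$ satisfy

$$\sigma(B_{ij})\le4,\qquad\sigma(a_{ij})\le10,\qquad\sigma(a_*)\le5,\qquad\sigma(a_\circ)=1.$$

If all row values are at most $1$ in modulus, (9) gives $|v_g|\le7$. Every other class $B$ has $w^0(B)\le1$, so $|v(B)|\le|u(B)|+7\le17$. ■

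## 4. Worst deficit and duality gap

Let $\varepsilon(n,m)$ be the least number such that

$$\delta(e)-\varepsilon(n,m)\,\rho(V)\ \le\ \bar d(e)\ \le\ \delta(e)\tag{10}$$

for all cost functions $f_1,\dots,f_n$ on $\mathbb R^m$ with $\rho(V)<\infty$, and all $e\in\operatorname{dom}V$. Plainly $\varepsilon(n,m)\le1$. One example supplies all the lower bounds we need.

**EXAMPLE 4.1** (Simplex technology). Let $\Delta$ be an $m$-simplex with vertices $v_0,\dots,v_m$. Let $f_1$ equal $0$ at the vertices, $1$ on the rest of $\Delta$, and $+\infty$ outside. The other players can produce only $0$, at no cost. Then $V=f_1$, $\check V=0$ on $\Delta$, and $\rho(V)=1$.

If a plan has mean $e$ and $\pi_1$ gives probability $p_j$ to $v_j$, then

$$F(\pi)=1-\sum_jp_j,\qquad e\in\sum_jp_jv_j+F(\pi)\Delta.$$

Implementable plans produce at most $2^{n^2}(m+2)^n$ vectors $(p_j)$. Indeed, such a vector is fixed by the basis and by recording, for each column, which vertex player 1 uses, if any. So the infimum in (3) is attained. It equals $\delta(e)-\bar d(e)$, and hence is at most $\varepsilon(n,m)$.

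It follows that $\Delta$ is covered by at most $2^{n^2}(m+2)^n$ homothetic copies of itself, with ratios $F(\pi)\le\varepsilon(n,m)$. We draw three conclusions.

* Some ratio is positive. Being a multiple of $1/|\det A|$, it is at least $n^{-n/2}$.
* Comparison of volumes gives $2^{n^2}(m+2)^n\varepsilon(n,m)^m\ge1$.
* When $e$ is the barycenter, all $p_j\le1/(m+1)$, and at most $n$ of them are positive.

Therefore

$$\varepsilon(n,m)\ \ge\ \max\Big\{n^{-n/2},\ \ \big(2^{n^2}(m+2)^n\big)^{-1/m},\ \ 1-\frac n{m+1}\Big\}.\qquad■\tag{11}$$

**THEOREM 4.1** (Sharp comparison of gap and worst deficit).

(a) *If $n\to\infty$ and $m=o(n/\log n)$, then*
$$\varepsilon(n,m)=n^{-(1/2+o(1))n}.$$

(b) *For each $\alpha\in(0,1)$ there is $c_\alpha>0$ such that, for all large $n$ and all $m\le(1-\alpha)n$,*
$$c_\alpha\min\Big\{n\log n,\frac{n^2}m\Big\}\ \le\ \log\frac1{\varepsilon(n,m)}\ \le\ 2\min\Big\{n\log n,\frac{n^2}m\Big\}.$$

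(c) *If $n\ge m+6$, then $\varepsilon(n,m)\le m(m+1)\,2^{-\lfloor(n-m-3)/3\rfloor}$. For all $n$ and $m$, $\varepsilon(n,m)\ge1-n/(m+1)$.*

*Proof.* All lower bounds on $\varepsilon(n,m)$ follow from (11), using $m+2\le2^n$ in (b). For the upper bounds we claim that every precision $Q$ for $(n-m-3,\ m+1)$ gives

$$\varepsilon(n,m)\le m(m+1)/Q.\tag{12}$$

Granted this, (a), (b) and (c) follow from parts (iii), (ii) and (i) of Proposition 3.1 respectively. In (a) and (b) the factor $m(m+1)$ is absorbed, since $\log Q$ grows at least linearly in $n$.

To prove (12), put $h:=m(m+1)$ and $\eta:=h/(Q+h)$. We may assume $h\le Q$. Let $\pi$ be a sparse plan with mean $e$. For $j\ge1$ round $\theta_{ij}$ down to a multiple $\theta'_{ij}$ of $1/Q$, and give the remaining probability to $x_{i0}$. Since $\theta_{i0}\ge1/(m+1)$,

$$\theta'_{i0}\le\theta_{i0}+m/Q\le(1+h/Q)\,\theta_{i0}.$$

Thus $(1-\eta)\theta'_{ij}\le\theta_{ij}$ for all $i,j$. So there is a plan $\pi''$, on the atoms of $\pi$, with

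$$\pi=(1-\eta)\pi'+\eta\pi''.\tag{13}$$

Let $e''$ be the mean of $\pi''$. By (2), $V(e'')\le F(\pi'')+\rho(V)$. Given $\xi>0$, choose points $\tilde x_i$ with

$$\sum_i\tilde x_i=e'',\qquad\sum_if_i(\tilde x_i)\le F(\pi'')+\rho(V)+\xi.$$

By Proposition 3.2 the plan (8) is implementable. It has mean $e$ and cost at most $F(\pi)+\eta(\rho(V)+\xi)$. Take the infimum over $\pi$ and $\xi$. Then (2) and (3) give

$$V(e)-\bar d(e)\le\check V(e)+\eta\rho(V).$$

As $\eta\le h/Q$, this proves (12). ■

The proof of [10, Theorem 4.2] bounds the core deficit by the vertical convexity deficit of $V$. Taking suprema in (10) shows how little that step loses, for each given technology.

**COROLLARY 4.1** (Vertical deficit as largest core deficit). *If $\rho(V)<\infty$, then*

$$\big(1-\varepsilon(n,m)\big)\rho(V)\ \le\ \sup\{d(\mathbf e):\ e_I\in\operatorname{dom}V\}\ \le\ \rho(V).\qquad■$$

Next we remove the error altogether. For a positive integer $R$, say that the data are *integral of size $R$* if $e\in\mathbb Z^m\cap\operatorname{dom}V$ and each $\check f_i$ is the convex envelope of the restriction of $f_i$ to $\mathbb Z^m\cap[-R,R]^m$. This covers bounded outputs of indivisible goods, and fixed charges with linear variable cost and integer capacities. Individual commitments may still be fractional, as in Example 1.1.

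Let $n(m,R)$ be the least $n_0$ such that, for all such data with $n\ge n_0$ players, some profile with total $e$ has $d(\mathbf e)=\delta(e)$.

**THEOREM 4.2** (Exact equality for integral data). *For all $m$ and $R$,*

$$n(m,R)\le m+3+3\Big\lceil\log_2\big((m+1)(2R\sqrt m)^m\big)\Big\rceil.$$

*For fixed $m$ and $R\to\infty$,*

$$n(m,R)=(2+o(1))\,\frac{m\log R}{\log\log R}.$$

*For integral data of size $R$ and $n\ge n(m,R)$, a shadow price exists at $e$ iff every profile with total $e$ has a nonempty core.*

*Proof.* Any atom of a plan can be replaced, with the same mean and at no extra cost, by a lottery on lattice points of the box. So (2) is a finite linear program, $\check V$ is polyhedral, and some sparse plan $\pi$ with lattice atoms has $F(\pi)=\check V(e)$. Its probabilities solve

$$\sum_i\sum_{j\ge1}\theta_{ij}(x_{ij}-x_{i0})=e-\sum_ix_{i0}.$$

This integer system has independent columns of length at most $2R\sqrt m$. By Cramer's rule and Hadamard's inequality, the $\theta_{ij}$ have a common denominator $q\le(2R\sqrt m)^m$.

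Suppose $Q\ge(m+1)q$ is a precision for $(n-m-3,\ m+1)$. Choose $0\le h<q$ so that $q$ divides $Q+h$. Then $\eta:=h/(Q+h)\le1/(m+1)\le\theta_{i0}$. Hence

$$\pi'_i:=\frac{\pi_i-\eta[x_{i0}]}{1-\eta}=\frac{(Q+h)\pi_i-h[x_{i0}]}Q$$

is a lottery whose probabilities are multiples of $1/Q$. Proposition 3.2, with $\tilde x_i=x_{i0}$, shows that $\pi$ itself is implementable. By (5), the profile (4) has $d(\mathbf e)=\delta(e)$. Parts (i) and (iii) of Proposition 3.1 now give the two upper bounds on $n(m,R)$.

For the lower bound, let $u_1,\dots,u_m$ be the coordinate vectors and put $u_0=u_{m+1}=0$. Use Example 4.1 with $v_j:=u_{j+1}-Ru_j$ and $e=0$. The relation $\sum_j\theta_jv_j=0$ means that $\theta_{j-1}=R\theta_j$ for $1\le j\le m$. So the $v_j$ are affinely independent, and the last barycentric coordinate of $0$ satisfies $0<\theta_m\le R^{-m}$.

If $\bar d(0)=\delta(0)$, some implementable plan with mean $0$ has zero cost, because the infimum in (3) is attained. Then $\theta_m$ is a multiple of $1/|\det A|$. Hence $n^{n/2}\ge R^m$, which gives the matching lower bound.

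The last assertion follows because $\check V$ is polyhedral, so that shadow prices exist exactly when $\delta(e)=0$. ■

One might fear that the profiles solving (4) involve enormous long and short positions. The sensitivity bounds rule this out.

**THEOREM 4.3** (Moderate reassignments suffice). *Let $m=o(n/\log n)$ and let $n$ be large. Suppose all $\rho(f_i)$ are finite. Let $\pi$ be a sparse plan with mean $e\in\operatorname{dom}V$, whose lotteries $\pi_i$ have means $\bar x_i$ and supports of diameter at most $R$ in some norm. Then some profile with total $e$ satisfies*

$$\sum_i\|e_i-\bar x_i\|\le51\,mR$$

*and*

$$d(\mathbf e)\ \ge\ V(e)-F(\pi)-n^{-(1/2-o(1))n}\max_i\rho(f_i).$$

*The term $o(1)$ depends only on $n$ and $m$. If $\pi$ is optimal in* (2), *then $V(e)-F(\pi)=\delta(e)$.*

*Proof.* Take $Q$ from Proposition 3.1(iii) and decompose $\pi$ as in (13). This time let $\tilde x_i$ be the mean of $\pi''_i$.

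If $m_i=0$, then $\tilde x_i=x_{i0}=\bar x_i$. For each of the at most $m$ other players, $f_i(\tilde x_i)$ exceeds the expected cost of $\pi''_i$ by at most $\rho(f_i)$. So the plan (8) has mean $e$ and cost at most $F(\pi)+\eta m\max_i\rho(f_i)$. Define the profile by (4). The estimate of $d(\mathbf e)$ follows from (5).

For every column $S$,

$$\sum_{i\in S}(e_i-\bar x_i)=\sum_{i\in S}(x_{iS}-\bar x_i).$$

Players with $m_i=0$ contribute nothing on the right. The others have at most $3m$ classes altogether in Proposition 3.2. Viewed as a function of $S$, the contribution of a class $B$ is $\mathbf 1_B$ times a vector of norm at most $R$. Upon solving the system, that class adds at most $\sigma(B)R\le17R$ to $\sum_i\|e_i-\bar x_i\|$. The total is at most $51mR$. ■

In particular, if each $\operatorname{dom}f_i$ contains the ball of radius $51mR$ around $\bar x_i$, every player can meet his commitment alone. If moreover $\operatorname{dom}f_i=\mathbb R^m_+$, all commitments are nonnegative.

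## 5. Conclusion

When players clearly outnumber commodities and commitments can be freely reassigned, a bounded duality gap is, up to an exponentially small fraction of its largest value, the subsidy needed to stabilize every pattern of ownership. With integral data and enough players it is exactly that subsidy. Shadow prices are then necessary, as well as sufficient, for the core to be nonempty under all reassignments.

Two matters remain open: the precise behavior of $\varepsilon(n,m)$ when $m/n\to1$, and the worst deficit when sign constraints on commitments are binding.
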